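# One Pass is Enough: Optimality of Cascading Compression for Element-wise Multi-hop Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The plainest way to sum gradients over several hops with short messages is cascading compression: decode, add and requantize at every hop. Its errors accumulate, which has prompted a search for alternatives such as bit-wise operators, extra laps, feedback and compensation memory. We prove that on a tree none of these can do better. For independent inputs with arbitrary distributions, every interactive protocol that reduces one coordinate is matched or beaten by a single pass of cascading compression with the same number of bits on every link. The comparison is exact, and it covers both mean squared error and binary hypothesis testing. For vectors, by contrast, interaction can save exponentially many bits.

We deduce that any protocol with $b$ bits per link on a ring of $M$ workers has speedup $O(b^2(M2^b)^{2/3})$. Linear speedup therefore takes $(\frac12+o(1))\log_2M$ bits per link. We also determine the leading constant in the memory needed for the multi-pass coin problem.

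## 1 Introduction

Large models are usually trained with multi-hop all-reduce (MAR), in which partial sums of gradients travel from worker to worker. In ring all-reduce (RAR), each coordinate is reduced along a path. In 2D-torus all-reduce (TAR), it is reduced along the rows and then along one column. Both routes are trees.

Wu et al. [1] identified a dilemma for compression under MAR. If workers add their signs exactly, messages grow to about $\log_2M$ bits. If they recompress at every hop, errors pile up. The Marsit framework of [1] responds with a one-bit operator and a compensation mechanism. This raises a basic question: *among all ways to spend a given number of bits per link on a coordinate, which is best?*

The candidates are numerous. A worker may question its neighbors, remember their answers, and let one answer determine its next question. Reproducing such a dialogue with one-way messages can take exponentially more bits, so results about a single pass do not obviously apply to it.

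We answer the question for every tree. The best method is cascading compression itself, provided that its cells are well chosen and are decoded to their conditional means. Our contributions are as follows.

- **Exact optimality.** On every tree, for all independent inputs and all link budgets, one pass of cascading compression dominates any given interactive protocol (Theorem 1). There is no loss in constants and no asymptotic regime. The statement fails exponentially for vectors (Proposition 1).
- **Bit length expansion.** We bound the speedup of all interactive protocols on paths and rings (Theorem 2). This determines the bit length needed for linear speedup (Table 1) and the exponent of the weakest gradient that a sign vote can detect.
- **Multi-pass streaming.** For fixed $k$, finding the majority of $M$ random signs in $k$ passes takes $(1+o(1))\frac{\log_2M}{2k}$ bits of memory. The previous lower bound was $\Omega(\frac{\log M}{k})$ [14].

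| Links used | Speedup of any protocol | Bits per link for linear speedup |
|---|---|---|
| Path (reduction route of RAR) | $O((M2^b)^{2/3})$ | $\frac12\log_2M\pm O(1)$ |
| Whole ring | $O(b^2(M2^b)^{2/3})$ | $\frac12\log_2M\pm O(\log\log M)$ |
| Rows and one column (reduction route of TAR) | $O((M4^b)^{2/3})$ | $\frac14\log_2M\pm O(1)$ |

*Table 1: Limits for one coordinate when each link carries $b$ bits in total, in either direction and over any number of rounds.*

## 2 Related Works

**Compression under MAR.** Majority vote [3] uses one bit per link when a server is available. For multiple hops, Wu et al. [1] study the cascade of one particular unbiased compressor, and their bound on its error is exponential in $M$. DynamiQ [2] obtains good empirical results with carefully designed recompression. Neither work compares cascades with all protocols.

**Lossy computation in networks.** Cuff, Su and El Gamal [4] and Su and El Gamal [5] give rate bounds for Gaussian sums. Yang, Grover and Kar [6] allow interaction on trees, and their bounds meet as the distortion tends to zero. These works use long block codes. We treat a single coordinate, at every distortion and for every distribution.

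**Decentralized detection.** Likelihood-ratio quantizers are known to be optimal among *one-way* schemes on trees [7]. In a single-hop model, sequential interaction does not improve the order of the sample complexity [8]. Blumrosen, Nisan and Segal [9] remove interaction from single-hop auctions by collecting all the thresholds that a bidder might use. This is the closest precursor of Theorem 1 known to us. Section 3.2 explains why multiple hops need a different argument.

**The coin problem.** A one-pass vote along a path is a read-once branching program [10, 11]. Computing the majority needs $\Omega(\log M)$ bits [12]. Braverman, Garg and Zamir [13] locate the transition from logarithmic to polynomial width at bias $M^{-1/3}$. Braverman et al. [14] prove the $\Omega(\frac{\log M}{k})$ bound for $k$ passes and note that their method does not reach the larger biases of [13]. In all these models, messages travel in one direction.

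**Borrowed ideas.** We use the lattice structure of the convex order on the line [15]. Lemma 2 resembles the Whittle-integral and surrogate-cost bounds for sequential search [16, 17]. Lemmas 4 and 5 adapt the mass-movement arguments of Paterson et al. for the overhang problem [18].

## 3 Motivation

**Objectives.** Worker $m$ holds data $X_m$, which includes its private randomness, and a real number $z_m=z_m(X_m)$. The target is

$$Z=z_1\circ\cdots\circ z_M,\qquad \circ\in\{+,\times\}.$$

With addition, $z_m$ is a gradient coordinate. With multiplication, $z_m$ is a likelihood ratio, for instance between a positive and a negative true gradient.

A *protocol* is a finite sequence of slots, each with a prescribed link and direction. In each slot the sender transmits a symbol. The symbol may be any measurable function of the sender's data and of everything it has sent or received. The finite set of admissible symbols may depend on the slot and on the earlier symbols on the same link. A set with one element means that nothing is sent.

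Let $W_e$ be the number of admissible complete transcripts of link $e$. A link that carries $b_e$ bits in total has $W_e=2^{b_e}$. Rounds, local memory and computation are unlimited.

One worker is designated as the *root*. Its *view* consists of its data and the transcripts of its links, and its best estimate is

$$\hat Z=\mathbb E[Z\mid\text{view}].$$

Any worker can be the root, so our lower bounds apply to every participant in an all-reduce. The data $X_m$ may contain the gradients of several rounds. Hence $K$ rounds of element-wise compensation at a fixed model form one protocol with $K$ times as many bits.

### 3.1 Why Might Interaction Help?

A relay can pass on only part of what it knows, and the most useful part depends on its own data. It may therefore gain by telling its predecessor what to report. For vectors this gain is exponential, even when the inputs are independent.

**Proposition 1.** *For every $k\ge2$ there are independent inputs in $\mathbb R^{k+1}$ on the path $1$–$2$–$3$, with root $3$, and a protocol with $2k$ transcripts per link, for which the following holds. Any one-pass scheme that uses $2k$ messages on the last link and estimates the sum with no larger mean squared error needs at least $e^{k/18}$ messages on the first link.*

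### 3.2 Why Not Simulate the Dialogue?

A single worker can answer many threshold questions at once by naming the interval that contains its value. A subtree cannot do this directly. Different questions start different dialogues inside it, and its internal links have room for only one.

We therefore do not try to reproduce the output of the protocol. We summarize everything that a subtree *could* reveal by one probability distribution. This distribution has no more atoms than the subtree's outgoing link has transcripts, and a cascade can dominate all these distributions simultaneously.

## 4 Optimal Cascading Compression

Section 4.1 defines the cascade and Section 4.2 states the guarantees. All proofs are in the appendix.

### 4.1 Implementation Details

A *rank* of a real random variable $T$ is a uniform variable $R$ on $(0,1)$ such that $T$ is a nondecreasing function of $R$. It can be computed from $T$, with private randomness to break ties.

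Each non-root worker is given a partition of $(0,1)$ into intervals, called cells. Workers act in order from the leaves to the root.

**Algorithm 1: Cascade (worker $m$)**

1. Receive an index $J_c$ from each child $c$ and decode it as $Y_c=\mathbb E[T_c\mid J_c]$.
2. Form $T_m$ by combining $z_m$ and all the $Y_c$ with the operation $\circ$.
3. If $m$ is the root, output $T=T_m$. Otherwise send the index $J_m$ of the cell that contains the rank of $T_m$.

Step 3 is a threshold quantizer, and Step 1 is a table lookup. Both are fixed in advance from the input distributions. Unlike the unbiased rescaling analyzed in [1], decoding to a conditional mean never increases variance.

### 4.2 Theoretical Guarantees

**Assumption 1.** The data $X_1,\dots,X_M$ are independent, and each $z_m$ is integrable.

**Theorem 1.** *Let the network be a tree and let Assumption 1 hold. For every protocol and every root, there is a cascade with at most $W_e$ cells on each link $e$ whose output satisfies*

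$$\mathbb E\,\psi(\hat Z)\le\mathbb E\,\psi(T)\qquad\text{for every convex }\psi:\mathbb R\to\mathbb R.$$

*In particular:*

1. *If $\circ=+$ and the $z_m$ are square integrable, then $\mathbb E(Z-T)^2\le\mathbb E(Z-\hat Z)^2$.*
2. *Suppose that the root tests $\prod_mP_m$ against $\prod_mQ_m$, where $Q_m\ll P_m$. Take $\circ=\times$ and $z_m=dQ_m/dP_m$, with expectations under $\prod_mP_m$. Then every test based on the protocol is matched, in both error probabilities, by a randomized threshold test on $T$.*

**Remark.** Shared randomness cannot improve the mean squared error or the Bayes error, since its best value can be fixed. By part 2, the one-pass lower bounds for biased coins in [10, 11, 13] hold for interactive protocols on a path rooted at one end, with the number of transcripts in place of the width.

The second theorem is quantitative. It also covers the ring, which is not a tree.

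**Theorem 2.** *Under Assumption 1, let $\circ=+$, $\mathbb Ez_m=0$ and $\tau=\sum_m\mathbb E|z_m|^3$. Suppose that every link has at most $W$ transcripts, where $W\ge2$. There is an absolute constant $C$ such that every protocol, with any root and with or without shared randomness, satisfies*

$$\mathbb E\hat Z^2\le C(W\tau)^{2/3}\quad\text{on a path},\qquad \mathbb E\hat Z^2\le C(W\tau)^{2/3}\ln^2W\quad\text{on a ring}.$$

**Remark.** For centered inputs of unit variance, we call $S=\mathbb E\hat Z^2$ the *speedup*. The mean squared error of the sum is $M-S$. Under Gaussian noise, $S$ is also the Fisher information about the true gradient in the root's view, measured in units of one worker. Uncompressed all-reduce has $S=M$.

## 5 Results under Various MAR Settings

**Bit length.** Let the $z_m$ be centered, with unit variance and $\mathbb E|z_m|^3\le\kappa$. Constants may depend on $\kappa$. By linear speedup we mean $S\ge M/2$.

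**Corollary 1.**

1. *Suppose that the workers of an arbitrary network can be put in a row so that the links crossing each gap carry at most $B$ bits in total. Then every protocol has $S=O((M2^B)^{2/3})$.*
2. *On a tree of average depth $\bar d$, some cascade with $b$ bits per link has $S\ge M(1-O(\bar d\,4^{-b}))$.*
3. *All entries of Table 1 hold.*

**Sign votes.** Let the workers hold independent signs whose common mean is either $\beta$ or $-\beta$. The root must decide which, with probability at least $2/3$ in both cases. An exact majority vote succeeds at $\beta\asymp M^{-1/2}$.

**Corollary 2.** *Every ring protocol with $b\ge1$ bits per link requires*

$$\beta=\Omega\big(b^{-1}(M2^b)^{-1/3}\big).$$

*If $b=\lfloor\gamma\log_2M\rfloor$ with $0<\gamma<\frac12$ fixed, the smallest detectable $\beta$ is $M^{-(1+\gamma)/3+o(1)}$.*

**Multiple laps.** A streaming algorithm with $k$ passes and $s$ bits of memory is a ring protocol with $ks$ bits per link.

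**Corollary 3.** *For large odd $M$, let $s_k$ be the least memory with which $k$ passes find the majority of $M$ uniform signs with probability at least $0.9$. Then*

$$\frac{\log_2M-6\log_2\log_2M-O(1)}{2k}\le s_k\le\frac{\log_2M}{2k}+O_k(1).$$

## 6 Conclusion

For one coordinate on a tree, optimal protocol design reduces exactly to choosing the thresholds of a cascade. The error that the best cascade accumulates is therefore unavoidable. On a ring, linear speedup requires half the bit length of an exact sum of signs, however the bits are used.

The results have limits. The optimal thresholds depend on the input distributions, and budgets are worst-case rather than expected lengths. We do not know whether the factor $b^2$ for the ring can be removed. If many coordinates are coded jointly, Theorem 1 fails, and Theorem 2 applies only with $W$ counting the joint transcripts.

## A Proof for Optimality of the Cascade (Theorem 1)

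For a finite measure $\mu$ on $\mathbb R$ with finite first moment, put

$$u_\mu(\lambda)=\int(y-\lambda)_+\,d\mu(y).$$

We write $u_Y$ when $\mu$ is the law of $Y$. We use two standard facts [19, Section 3.A].

- **(F1)** If $\mu$ and $\nu$ have equal mass and equal first moment, then $u_\mu\le u_\nu$ if and only if $\int\psi\,d\mu\le\int\psi\,d\nu$ for all convex $\psi$. We then write $\mu\preceq\nu$.
- **(F2)** If $R$ is a rank of $Y$ and $p\in[0,1]$, then $\mathbb E[Y;R>1-p]=\inf_t\{pt+u_Y(t)\}$.

Let $Z_m$ be the combination under $\circ$ of the inputs in the subtree of $m$.

**Summarizing a link.** Fix a non-root worker $m$. Let $n$ be a prefix of an admissible transcript on the link to its parent. Let $A_n$ be the event that the subtree, when fed the downward symbols of $n$, produces the upward symbols of $n$. This link is the subtree's only outside contact, so $A_n$ depends only on the data in the subtree.

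Let $n'$ range over the one-symbol extensions of $n$. If the next symbol goes upward, the events $A_{n'}$ partition $A_n$. If it goes downward, they all equal $A_n$. Put $\ell_n(\lambda)=\mathbb E[Z_m-\lambda;A_n]$ and define

$$V_n=\begin{cases}(\ell_n)_+&\text{if $n$ is complete},\\ \sum_{n'}V_{n'}&\text{if the next symbol goes upward},\\ \max_{n'}V_{n'}&\text{if the next symbol goes downward}.\end{cases}\tag{1}$$

**Lemma 1.** *We have $V_n=u_{\mu_n}$ for a measure $\mu_n$ with mass $\Pr(A_n)$ and first moment $\mathbb E[Z_m;A_n]$. The number of its atoms is at most the number of completions of $n$.*

*Proof.* We use backward induction. If $\Pr(A_n)=0$, take $\mu_n=0$, so assume that $\Pr(A_n)>0$. If $n$ is complete, put mass $\Pr(A_n)$ at $\mathbb E[Z_m\mid A_n]$. In the upward case, take $\mu_n=\sum_{n'}\mu_{n'}$.

In the downward case, let $\mu_{n'}$ have $k_{n'}\ge1$ atoms. Then $V_{n'}$ is the maximum of $k_{n'}+1$ affine functions. Two of them are shared by all $n'$: the leftmost is $\ell_n$ and the rightmost is $0$. Hence $V_n$ is the maximum of at most $2+\sum_{n'}(k_{n'}-1)$ affine functions. It is convex, and the number of its breakpoints is at most

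$$1+\sum_{n'}(k_{n'}-1)\le\sum_{n'}k_{n'}.$$

Define $\mu_n$ by giving each breakpoint a mass equal to the jump in slope. The functions $u_{\mu_n}$ and $V_n$ have the same jumps in slope and vanish near $+\infty$, so they are equal. Since $V_n=\ell_n$ near $-\infty$, the mass and first moment are as claimed. ∎

By (1) and (F1),

$$\mu_n=\sum_{n'}\mu_{n'}\quad\text{(upward)},\qquad\mu_{n'}\preceq\mu_n\quad\text{(downward)}.\tag{2}$$

Let $Y_m^*$ have law $\mu_\varnothing$, where $\varnothing$ is the empty prefix. It has mean $\mathbb EZ_m$, and it takes no more values than the link has transcripts. Take these variables independent of each other and of the data. Let $T_m^*$ be the combination of $z_m$ with the variables $Y_c^*$ of its children.

**Lemma 2.** *For every non-root $m$ we have $Y_m^*\preceq T_m^*$. For the root $r$ we have $\hat Z\preceq T_r^*$.*

*Proof.* The means agree by independence, so it suffices to compare the functions $u$ at a fixed $\lambda$.

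If $m$ is not the root, replace its parent by the rule that always sends a symbol attaining the maximum in (1) at this $\lambda$. Let $\Pi$ be the resulting transcript of their link. Unrolling (1) gives

$$u_{Y_m^*}(\lambda)=\mathbb E\big(\mathbb E[Z_m\mid\Pi]-\lambda\big)_+.\tag{3}$$

If $m$ is the root, let $\Pi$ be its view. The right side of (3) is then $u_{\hat Z}(\lambda)$.

Number the children of $m$ as $1,\dots,k$, and fix $X_m=x$. Everything that $m$ sends is now determined by what it has received from its children. We maintain a set $\mathcal N$ of tuples $(n_1,\dots,n_k)$ of prefixes on the child links, starting from the single empty tuple.

- In a slot from child $c$ to $m$, replace each tuple by all its extensions in position $c$.
- In a slot from $m$ to child $c$, extend each tuple by the symbol that $m$ would send.
- In any other slot, leave $\mathcal N$ unchanged.

By induction, the events $A_{n_1}\cap\dots\cap A_{n_k}$, for tuples in $\mathcal N$, partition the data of the child subtrees. Each is exactly the event that its tuple is observed. Consider

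$$\Phi=\sum_{(n_1,\dots,n_k)\in\mathcal N}\int\big(z_m(x)\circ y_1\circ\dots\circ y_k-\lambda\big)_+\,d\mu_{n_1}(y_1)\cdots d\mu_{n_k}(y_k).$$

The integrand is convex in each $y_c$ separately. By (2), an upward slot preserves $\Phi$ and a downward slot cannot increase it. Initially $\Phi=\mathbb E[(T_m^*-\lambda)_+\mid X_m=x]$.

At the end, each $\mu_{n_c}$ is a mass $\Pr(A_{n_c})$ at $\mathbb E[Z_c\mid A_{n_c}]$. Let $\mathcal G$ be generated by $X_m$ and the transcripts of the child links. The child subtrees are independent, so the final value is

$$\Phi=\mathbb E\big[(\mathbb E[Z_m\mid\mathcal G]-\lambda)_+\mid X_m=x\big].$$

Now average over $x$. Since $\Pi$ is $\mathcal G$-measurable, Jensen's inequality bounds the right side of (3) by $u_{T_m^*}(\lambda)$. ∎

**Lemma 3.** *Suppose that $Y^*\preceq T$ and that $Y^*$ takes at most $W$ values. Then a rank of $T$ can be quantized into at most $W$ cells, with index $J$, so that $Y^*\preceq\mathbb E[T\mid J]$.*

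*Proof.* Let the lengths of the cells, from left to right, be the probabilities of the values of $Y^*$ in increasing order. Let $R$ be the rank of $T$ and put $Y=\mathbb E[T\mid J]$. The means of $Y$ and $Y^*$ agree.

Fix $\lambda$ and put $p=\Pr(Y^*>\lambda)$. The event $\{R>1-p\}$ is a union of cells, up to a null set. Applying (F2) twice gives

$$\begin{aligned}u_{Y^*}(\lambda)&=\inf_t\{pt+u_{Y^*}(t)\}-p\lambda\le\inf_t\{pt+u_T(t)\}-p\lambda\\&=\mathbb E[T-\lambda;R>1-p]=\mathbb E[Y-\lambda;R>1-p]\le u_Y(\lambda).\qquad∎\end{aligned}$$

**Proof of Theorem 1.** We choose the cells from the leaves upward, maintaining $Y_m^*\preceq Y_m$.

Suppose that this holds for all children of $m$. The $Y_c$ are independent of each other and of $X_m$, and $\circ$ is affine in each argument. Replacing the $Y_c^*$ by the $Y_c$ one at a time therefore gives $T_m^*\preceq T_m$.

If $m$ is not the root, Lemma 2 yields $Y_m^*\preceq T_m$. Lemmas 1 and 3 then supply cells within the budget such that $Y_m^*\preceq Y_m$. At the root, Lemma 2 yields $\hat Z\preceq T$, which is the main claim.

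Independence and the same induction show that $T_m=\mathbb E[Z_m\mid X_m,(J_c)_c]$ and $Y_m=\mathbb E[Z_m\mid J_m]$. So $T$ is the conditional mean of $Z$ given the root's view in the cascade. Part 1 follows by taking $\psi(y)=y^2$.

In part 2, $\hat Z$ and $T$ are the likelihood ratios of the two views. A test $f\in[0,1]$ of size $\alpha$ based on the protocol has power

$$\mathbb E[\hat Zf]\le\inf_t\{\alpha t+u_{\hat Z}(t)\}\le\inf_t\{\alpha t+u_T(t)\}.$$

By (F2), the last expression is the power of the threshold test of size $\alpha$ on $T$. ∎

## B Proof for Bit Length Expansion (Theorem 2)

A *chord move* on a bounded interval replaces a convex function, on that interval, by its chord. The result is convex and is at least the original function.

**Lemma 4.** *Apply chord moves whose lengths satisfy $\sum_iL_i^3\le s^3$ to the function $\rho\,(y-\lambda)_+$ of $\lambda$, where $\rho\ge0$. The total area added is at most $\rho s^2/3$.*

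*Proof.* After translating, scaling and adding an affine function, we may start from $|\lambda|/2$. All later functions $U$ have slopes in $[-\frac12,\frac12]$. Put

$$D(U)=\int\big(\tfrac14-U'^2\big),$$

which is initially $0$.

Suppose that a move of length $L$ adds the function $\delta$. The new slope is constant on the interval and $\int\delta'=0$, so $D$ increases by $\int\delta'^2$. Integration by parts about the midpoint and Cauchy–Schwarz give $(\int\delta)^2\le\frac{L^3}{12}\int\delta'^2$. Summing with Cauchy–Schwarz, the total area $A$ and the final function $U$ satisfy $A^2\le s^3D(U)/12$.

Next,

$$D(U)\le\int_0^\infty\big(\tfrac12-U'\big)+\int_{-\infty}^0\big(\tfrac12+U'\big)=2U(0).$$

The function $U-|\lambda|/2$ is nonnegative and $1$-Lipschitz, so $U(0)^2\le A$. Thus $A^{3/2}\le s^3/6$, which gives $A\le s^2/3$. ∎

**Lemma 5.** *Let $Y_0=0$ and $Y_m\preceq Y_{m-1}+a_m\varepsilon_m$ for $1\le m\le n$. Here $a_m\in\mathbb R$, $\varepsilon_m$ is a uniform sign independent of $Y_{m-1}$, and $Y_{m-1}$ takes at most $W$ values. If $s^3\ge64W\sum_m|a_m|^3$, then*

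$$\mathbb EY_n^2\le s^2,\qquad u_{Y_n}(3js)\le3^{-j}s\quad(j=0,1,\dots).$$

*Proof.* We may assume that $s>0$. Start from $u_{Y_0}(\lambda)=(-\lambda)_+$. At step $m$, make a chord move on $[y-2|a_m|,\,y+2|a_m|]$ for each value $y$ of $Y_{m-1}$. The cubes of all the lengths sum to at most $s^3$.

We claim that after step $m$ the current function is at least $u_{Y_m}$. Write $u=u_{Y_{m-1}}$, so that

$$u_{Y_m}(\lambda)\le\tfrac12\big(u(\lambda-a_m)+u(\lambda+a_m)\big).$$

If no value of $Y_{m-1}$ is within $|a_m|$ of $\lambda$, the right side equals $u(\lambda)$. Otherwise both points $\lambda\pm a_m$ lie in the interval of one of the moves. Just after that move, the current function is affine on the interval and is at least $u$. Later moves only increase it. The claim follows by induction.

Let $U$ be the final function, which is nonincreasing. Lemma 4 gives

$$\mathbb EY_n^2=2\int\big(u_{Y_n}(\lambda)-(-\lambda)_+\big)\,d\lambda\le s^2,$$

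and its proof gives $U(0)\le s$.

For the tail, fix $y\ge0$ and apply the same moves to

$$H(\lambda)=\frac{U(y)}s\,(y+2s-\lambda)_+.$$

After every move, this second function dominates the first on $[y,\infty)$. On $[y,y+s]$ this holds because $H\ge U(y)$ there. To the right of $y+s$ it holds by induction, because any move that touches such a point has length at most $s$ and so lies inside $[y,\infty)$.

The second function remains nonincreasing. By Lemma 4, its final integral over $[y+2s,y+3s]$ is at most $sU(y)/3$. Hence $U(y+3s)\le U(y)/3$, and iteration finishes the proof. ∎

**Proof of Theorem 2.**

*Reduction to signs.* Let $X_m^+$ and $X_m^-$ be independent copies of $X_m$, and let $\varepsilon_m$ be an independent uniform sign. Run the protocol on the data $X_m^{\varepsilon_m}$, and put $a_m=z_m(X_m^+)-z_m(X_m^-)$. The unused copies are independent of the used ones, and their inputs have mean zero. Therefore

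$$\hat Z=\mathbb E\Big[\sum_ma_m\varepsilon_m\;\Big|\;\text{view}\Big].$$

Conditioning also on all the $X_m^\pm$ and on the shared randomness can only increase the second moment. After this conditioning, the protocol is a deterministic protocol on the signs.

It thus suffices to prove the theorem for inputs $a_m\varepsilon_m$ with fixed $a_m$. The general case then follows from $\mathbb E|a_m|^3\le8\,\mathbb E|z_m|^3$ and the concavity of $x^{2/3}$. Put

$$s=4\Big(2W\sum_m|a_m|^3\Big)^{1/3}.$$

*Path.* The cascade of Theorem 1 outputs the sum of the root's input and at most two decoded messages. These terms are independent and centered. Lemma 5 applies to each arm of the path, so $\mathbb E\hat Z^2\le3s^2$.

*Ring.* Let the root be worker $M$, and put $Z'=\sum_{m<M}a_m\varepsilon_m$. Let $\pi$ be a pair of transcripts for the root's two links. Let $A_\pi$ be the event that workers $1,\dots,M-1$, when fed the root's symbols in $\pi$, produce the remaining symbols of $\pi$.

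A protocol on a path can decide $A_\pi$. Workers $1$ and $M-1$ behave as if their outer links carried $\pi$, and they record whether the symbols they would have sent agree with it. One extra bit then carries the verdict from worker $1$ through worker $M-1$ to a new root without data. Every link has at most $2W$ transcripts.

Let $p=\Pr(A_\pi)>0$. Theorem 1 and Lemma 5, with $2W$ in place of $W$, give

$$p\,\big(\mathbb E[Z'\mid A_\pi]-3js\big)\le3^{-j}s.$$

Take $j=\lceil\log_3(1/p)\rceil$, and repeat the argument for $-Z'$. This yields

$$\big|\mathbb E[Z'\mid A_\pi]\big|\le s\,\big(4+3\ln(1/p)\big).$$

For fixed $\varepsilon_M$, the events $A_\pi$ with $\pi$ consistent with the root's behavior form a partition into at most $W^2$ parts. The root's view identifies the part. The function $p(4+3\ln(1/p))^2$ is concave on $(0,1]$, so

$$\mathbb E\hat Z^2\le a_M^2+s^2(4+6\ln W)^2.\qquad∎$$

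## C Proofs for Section 5

**Corollary 1.** For part 1, relay every transmission along the row of workers. This gives a path protocol with at most $B$ bits per link, in which the root sees at least its original view. Theorem 2 applies.

For part 2 we use Pierce's lemma [20]: for every real random variable $T$ and every integer $N\ge1$, some $N$-level quantizer has mean squared error $O(N^{-2}\|T\|_3^2)$. Passing to nearest-neighbor cells and conditional means does not increase this error.

Let the subtree of $m$ have $n_m$ workers. The Jensen and Marcinkiewicz–Zygmund inequalities give $\|T_m\|_3\le\|Z_m\|_3=O(\sqrt{n_m})$. We also have

$$\mathbb ET_m^2=1+\sum_c\mathbb EY_c^2,\qquad \mathbb EY_m^2=\mathbb ET_m^2-\mathbb E(T_m-Y_m)^2.$$

Summing over the tree gives

$$M-S=\sum_{m\ne r}\mathbb E(T_m-Y_m)^2=O\Big(4^{-b}\sum_{m\ne r}n_m\Big)=O(4^{-b}M\bar d).$$

For part 3, Theorem 2 gives the first two speedup bounds. List the workers of the $\sqrt M\times\sqrt M$ tree row by row. Each gap is crossed by at most one row link and one column link, so part 1 applies with $B=2b$.

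Requiring $S=\Omega(M)$ forces $2^b$, $b^32^b$ and $4^b$, respectively, to be $\Omega(\sqrt M)$. Part 2 gives the matching schemes, since $\bar d\le M$ on a path and $\bar d=O(\sqrt M)$ on the row–column tree. ∎

**Corollary 2.** For the lower bound we may assume that $\beta\le\frac12$. Let $f\in\{0,1\}$ be the root's decision. Let $g(\theta)$ be its mean when the signs $\xi_m$ have mean $\theta$. Then

$$g'(\theta)=\frac1{1-\theta^2}\,\mathbb E_\theta\Big[f\sum_m(\xi_m-\theta)\Big].$$

By Cauchy–Schwarz and Theorem 2, $|g'(\theta)|=O(b(M2^b)^{1/3})$ for $|\theta|\le\frac12$. Since $g(\beta)-g(-\beta)\ge\frac13$, the bound follows.

For the scheme we use the following result of [13]. For each fixed $\eta\in(0,\frac13)$ and all large $n$, a read-once branching program of length $n$ and width $O(\log n)$ distinguishes heads probabilities $\frac12\pm n^{-1/3+\eta}$ with probability at least $2/3$.

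Divide the workers into groups of $2h^2$. Each group runs a counter that starts at $0$ and is absorbed at $\pm h$. The group outputs the sign of the absorbing point, or a fair sign if the counter is not absorbed.

The mean absorption time of the walk is at most $h^2$, so absorption has probability at least $\frac12$. At mean $\beta$, a path absorbed at $h$ is $(\frac{1+\beta}{1-\beta})^h$ times as likely as its mirror image. The output thus has mean at least $\frac12\tanh(h\beta)$, and it has the opposite mean at $-\beta$.

Take $n=\lfloor M/(2h^2)\rfloor$ and $\beta=8n^{-1/3+\eta}/h$. Random flips reduce the group outputs to exactly the bias required by [13], and we feed them to that program. The combined width is $O(h\log M)$, so we may take $h=\Theta(2^b/\log M)$. This gives $\beta\le M^{-(1+\gamma)/3+\eta+o(1)}$, and $\eta$ is arbitrary. ∎

**Corollary 3.** Let $f\in\{\pm1\}$ equal the majority with probability at least $0.9$. By Cauchy–Schwarz and $\mathbb E|Z|\ge\sqrt{M/2}$,

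$$\sqrt S\ge\mathbb E[Zf]\ge\mathbb E|Z|-2\sqrt{0.1M}\ge0.07\sqrt M.$$

Theorem 2 gives $b^32^b=\Omega(\sqrt M)$ with $b=ks_k$. This is the lower bound.

The upper bound uses approximate sign detection for residue numbers [21]. By Bertrand's postulate, there are distinct primes $p_1,\dots,p_k$, each $O_k(M^{1/(2k)})$, whose product $P$ is at least $20\sqrt M$. Choose integers $c_i$ with $\sum_ic_i/p_i=1/P$.

Pass $i$ computes $Z\bmod p_i$. It then adds $c_iZ/p_i$ to an accumulator modulo $1$, rounding to a multiple of $1/N$, where $N=\lceil100kP/\sqrt M\rceil=O_k(1)$. This determines $Z$ modulo $P$ to within $\sqrt M/100$.

The sign is recovered whenever $\sqrt M/100<|Z|\le9\sqrt M$. For large $M$, this event has probability greater than $0.9$. ∎

## D Proof for Vector Inputs (Proposition 1)

Let $X$, $I$ and $\varepsilon$ be independent and uniform on $\{\pm1\}^k$, $\{1,\dots,k\}$ and $\{\pm1\}$. Worker 1 holds $(X,0)$. Worker 2 holds $(\varepsilon e_I,\Lambda I)$, where $\Lambda$ is a large constant depending on $k$. The root holds $0$.

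In the interactive protocol, worker 2 sends $I$ to worker 1 and receives $X_I$. It then tells the root both $I$ and whether $X_I+\varepsilon=2$. The last coordinate is recovered exactly. In the first $k$ coordinates, the squared error falls by $\frac14\cdot2^2+\frac34\cdot(\frac23)^2=\frac43$.

Consider a one-pass scheme that does at least as well. By fixing its randomness, we may assume that it is deterministic. The sample space is finite, so for large $\Lambda$ its last message must determine $I$. Let $j_i$ be the number of last messages used when $I=i$, so that $\sum_ij_i\le2k$.

Let the first message $J$ take $W$ values. Put $Y=\mathbb E[X\mid J]$ and $\Sigma=\mathbb EYY^\top$. All eigenvalues of $\Sigma$ are at most $1$. By Pinsker's inequality, the mutual information between $J$ and the $i$-th coordinate of $X$ is at least $\Sigma_{ii}/2$ nats. The coordinates are independent, so $\sum_i\Sigma_{ii}\le2\ln W$.

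Given $I=i$, worker 2 estimates the first $k$ coordinates of the sum by $Y+\varepsilon e_i$. This has covariance $GG^\top$, where $G=[\Sigma^{1/2},\,e_i]$. The diagonal blocks of $G^\top G$ have norm at most $1$, and its off-diagonal block has norm $\sqrt{\Sigma_{ii}}$. So the top eigenvalue of $GG^\top$ is at most $1+\sqrt{\Sigma_{ii}}$. The others are at most $1$, because its quadratic form agrees with that of $\Sigma$ on $e_i^\perp$.

Given $I=i$, the covariance of the root's estimate is dominated by $GG^\top$ and has rank at most $j_i-1$. Its trace is therefore at most $j_i-1+\sqrt{\Sigma_{ii}}$. Averaging over $i$ gives

$$\frac43\le1+\sqrt{\frac{2\ln W}{k}},$$

and hence $W\ge e^{k/18}$. ∎
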